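# Priced Swap Bribery for Kemeny Score: An O(log log m) Bicriteria Approximation and Matching Conditional Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

In swap bribery for Kemeny Score, we are given rankings of $m$ candidates, a target ranking $X$, a budget, and an integer $k$. The goal is to buy adjacent swaps that bring the total Kendall tau distance to $X$ down to $k$. Jain and Thakur (2026) solved this problem in polynomial time when all swaps in a ranking have the same price. We study the standard model of swap bribery, in which the price also depends on the two candidates.

We give a deterministic polynomial-time algorithm that, on every feasible instance, reaches distance at most $10k$ and spends $O(\log\log m)$ times the budget. The factor $\log\log m$ is optimal up to a constant unless $\mathsf{NP}\subseteq\mathsf{DTIME}(N^{(\log\log N)^{O(1)}})$, and no constant factor is possible unless $\mathsf P=\mathsf{NP}$. Both lower bounds hold for one ranking with prices in $\{0,1\}$, even if distance $m^{1-\varepsilon}k$ is allowed for a fixed $\varepsilon>0$. The same arguments show that the best polynomial-time ratio for Linear Cut with $r$ terminals is $\Theta(\log\log r)$, unless $\mathsf P=\mathsf{NP}$.

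## 1 Introduction

Kemeny's rule evaluates a ranking by its total Kendall tau distance to the votes. Making a given ranking optimal under this rule is intractable for several manipulative actions [11]. Jain and Thakur [12] proposed a different goal, which is to make the score of the given ranking small. They obtained polynomial-time algorithms for several actions. Two of these are swap bribery with one price per ranking, and the completion of ballots that each order a subset of the candidates.

Both are special cases of swap bribery as defined by Elkind, Faliszewski and Slinko [9]. In that model, a voter may give up one comparison for free and demand a high price for another. This leads to the following problem.

> **Priced Swap Bribery-Kemeny Score**
>
> **Input:** a set $\mathcal C$ of $m$ candidates, rankings $R_1,\dots,R_n$ and $X$ over $\mathcal C$, nonnegative integer prices $\mathtt{cost}_i(c,c')$, a budget $\mathtt{bgt}$, and an integer $k$. Swapping $c$ and $c'$ when they are adjacent in ranking $i$ costs $\mathtt{cost}_i(c,c')$.
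>
> **Question:** Can swaps of total cost at most $\mathtt{bgt}$ produce rankings $R'_1,\dots,R'_n$ with $\sum_i\mathtt{KT}(X,R'_i)\le k$?

With one price per ranking, only the number of swaps in each ranking matters. With general prices, an expensive pair can block a cheap one.

**Example 1.** Let $X=(a,b,c)$ and $R_1=(c,b,a)$. The pair $\{a,c\}$ is free, and the other two pairs cost $1$ each. With budget $0$ the distance stays at $3$, because $a$ and $c$ never become adjacent. With budget $1$ it drops to $1$.

An *$(\alpha,\beta)$-approximation* is an algorithm that, on every yes-instance, finds a bribery of cost at most $\alpha\cdot\mathtt{bgt}$ and total distance at most $\beta k$. Some slack in the distance is necessary unless $\mathsf P=\mathsf{NP}$. Indeed, budget $0$ already captures the problem of finding the linear extension of a partial order nearest to $X$, which is NP-hard [4].

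We determine the best $\alpha$ up to a constant for every $\beta$ between $10$ and $m^{1-\varepsilon}$, under the assumption

$$\mathsf{NP}\not\subseteq\mathsf{DTIME}\big(N^{(\log\log N)^{O(1)}}\big).\tag{A}$$

Table 1 lists the results, including two consequences for directed cut problems.

| Problem | Algorithm | Ruled out if $\mathsf P\ne\mathsf{NP}$ | Ruled out under (A) |
|---|---|---|---|
| Swap bribery, one price per ranking | exact [12] | | |
| Priced swap bribery | $(O(\log\log m),10)$ [Thm 2] | $(O(1),m^{1-\varepsilon})$ [Thm 8] | $(\delta\log\log m,\,m^{1-\varepsilon})$ [Thm 8] |
| Linear Cut, $r$ terminals | $O(\log\log r)$ [Thm 9] | $\delta\log\log r$, for large fixed $r$ [Thm 9] | |
| Weighted Feedback Arc Set, $\nu$ vertices | | | $\delta\log\log\nu$ [Cor 10] |

*Table 1: Here $\delta>0$ is an absolute constant and $\varepsilon>0$ is any fixed number.*

**Related Work.** The nearest linear extension problem has a $2$-approximation [4], and so does rank aggregation under precedence constraints [18]. These results concern constraints that cannot be bought off. We know of no earlier approximation result for the priced problem above.

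Linear Cut was introduced by Erbacher et al. [10]. The best earlier ratio we know is $O(\log r)$; see [5, 10]. For three terminals, Bérczi et al. [3] gave a $\sqrt2$-approximation that is optimal under the Unique Games Conjecture.

Under the same conjecture, Svensson [17] proved a gap for deleting vertices to shorten the paths of a directed acyclic graph (DAG). We borrow his use of layers to obtain a DAG. Recent preprints of OpenAI [13, 14] prove, without the conjecture, hardness below factor two for vertex cover and within every constant factor for directed feedback vertex set. Section 4 is closest to these works. It uses none of their theorems, but we make no priority claim for its technique. We need a gap of Svensson's kind with an explicit size bound, and we prove it in full.

Our rounding uses exponentially decaying radii, as in Bartal's decompositions [2]. The gadget in Section 5 was suggested in part by the lower bound for private online threshold queries of Cohen et al. [6].

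**Road Map.** Section 3 gives the algorithm. Section 4 proves a gap of $\Omega(s)$ for destroying all paths on $s$ vertices. Section 5 transfers this gap to a cut problem on a line of length $2^{2^{O(s)}}$. Section 6 derives the hardness of bribery, Section 7 gives the two consequences, and Section 8 concludes.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The position of $c$ in a ranking $R$ is $\mathrm{pos}_R(c)$, and $c\prec_R c'$ means that $c$ comes first. The distance $\mathtt{KT}(R,R')$ counts the pairs that $R$ and $R'$ order differently. The cheapest way to turn $R$ into $R'$ swaps each such pair once, so its cost is the sum of their prices [9]. Diaconis and Graham [7] proved that

$$\mathtt{KT}(R,R')\le\sum_c|\mathrm{pos}_R(c)-\mathrm{pos}_{R'}(c)|\le2\,\mathtt{KT}(R,R').\tag{1}$$

A *Label Cover* instance is a bipartite multigraph with a nonempty relation $\pi_e\subseteq\Sigma\times\Sigma$ on every edge $e$. Its value is the largest fraction of relations satisfied by a labeling of the vertices. We use the PCP theorem and parallel repetition [1, 16] in the following form. For $0<\sigma<1/2$, a 3-CNF formula of size $N$ can be mapped in time $N^{O(\log(1/\sigma))}$ to an instance with $|\Sigma|\le\sigma^{-O(1)}$. The value is $1$ if the formula is satisfiable and at most $\sigma$ otherwise.

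The Efron–Stein inequality [8] bounds the variance of a function of independent variables by the sum of its expected variances in the single variables. The Poincaré inequality states that $\operatorname{Var}H\le\mathbb E\|\nabla H\|^2$ for a Lipschitz function $H$ of independent uniform points of the unit disk. For one point this follows from [15], and the general case follows by Efron–Stein. We also use the Berry–Esseen theorem.

## 3 Priced Swap Bribery-Kemeny Score: The Algorithm

We round a linear program that assigns each candidate a distribution over positions. Candidates rounded to the same place keep their original order, which costs nothing. The rounding therefore tries to create ties.

Assume $m\ge4$. Suppose that each candidate $c$ has a nondecreasing function $F_c\colon[m-1]\to[0,1]$, read as the probability that $c$ is in the first $t$ positions. Take a balanced binary search tree with leaves $1,\dots,m$, in which internal node $t$ separates leaf $t$ from leaf $t+1$. Its depth is $L=\lceil\log_2m\rceil$. Put $h=1+\lceil\log_2L\rceil$.

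Every internal node $t$ draws an independent radius $\rho_t$. To draw it, divide $[0,1/10]$ into $h$ equal pieces. Choose piece $j<h$ with probability $2^{-j}$, and the last piece with probability $2^{1-h}\le1/L$. Then choose a uniform point of that piece. The density at any $y$ is at most

$$10h\,\big(\Pr[\rho_t\ge y]+1/L\big).\tag{2}$$

Each candidate $c$ walks down from the root. At node $t$:

1. If $F_c(t)>\frac12+\rho_t$, it goes left.
2. If $F_c(t)<\frac12-\rho_t$, it goes right.
3. Otherwise it stops, and we set $f(c)=t+\frac12$.

If it reaches leaf $z$, we set $f(c)=z$.

**Lemma 1.** *For all candidates $c,c'$ and every $x\in[m]$:*

*(a) $|f(c)-x|\le\frac52\sum_t\big|F_c(t)-\mathbf 1[x\le t]\big|$ for every choice of radii.*

*(b) If $e\ge0$ and $F_{c'}(t)-F_c(t)\le e$ for all $t$, then $\Pr[f(c)>f(c')]\le20he$.*

*Proof.* (a) By monotonicity, $F_c(t)\le3/5$ when $t+\frac12\le f(c)$, and $F_c(t)\ge2/5$ when $t+\frac12\ge f(c)$. At least $|f(c)-x|$ of the numbers $t+\frac12$ lie in the closed interval between $x$ and $f(c)$. Each contributes at least $2/5$ to the sum.

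(b) Condition on both candidates reaching node $t$. Let $p_t$ be the probability that they do not continue together to a child. We bound the probability that they part at $t$ with $f(c)>f(c')$. This requires $F_c(t)<F_{c'}(t)$. Let $y_0\le y_1$ be the distances of these two numbers from $1/2$.

*Case 1: they are strictly on opposite sides of $1/2$.* Then $p_t=1$, and the candidates act differently only if $\rho_t<y_1\le e$.

*Case 2: they are not.* Then the candidates act differently only if $y_0\le\rho_t<y_1$. Here $y_1-y_0\le e$. Also $p_t\ge\Pr[\rho_t\ge y_0]$, since one candidate stops in that event.

In both cases, (2) bounds the probability by $10he(p_t+1/L)$. Multiply by the probability that both reach $t$, and sum over $t$. The common walk ends at most once and visits at most $L$ nodes, so the sum is at most $20he$. ∎

**Theorem 2.** *Priced Swap Bribery-Kemeny Score has a deterministic polynomial-time $(O(\log\log m),10)$-approximation.*

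*Proof.* By linear programming, find nondecreasing functions $F_{i,c}\colon[m-1]\to[0,1]$ and numbers $e_i(c,c')\ge0$, for $c\prec_{R_i}c'$, such that

$$F_{i,c'}(t)-F_{i,c}(t)\le e_i(c,c')\quad\text{for all }t,$$

$$\sum_i\sum_{c\prec_{R_i}c'}\mathtt{cost}_i(c,c')\,e_i(c,c')\le\mathtt{bgt},\qquad\sum_{i,c,t}\big|F_{i,c}(t)-\mathbf 1[\mathrm{pos}_X(c)\le t]\big|\le2k.$$

A yes-instance has a solution. Let $F_{i,c}(t)$ indicate that $c$ ends in the first $t$ positions, let $e_i$ indicate the swapped pairs, and use (1).

For each $i$, round the functions $F_{i,c}$ to $f_i$. Let $R'_i$ sort the candidates by $f_i$, with ties broken by $R_i$. A pair $c\prec_{R_i}c'$ is swapped exactly when $f_i(c)>f_i(c')$. By Lemma 1(b), the expected cost is at most $20h\cdot\mathtt{bgt}$.

The sorted order minimizes $\sum_c|\mathrm{pos}_R(c)-f_i(c)|$ over all rankings $R$. Comparing it with $X$ and using (1) gives

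$$\mathtt{KT}(X,R'_i)\le2\sum_c|\mathrm{pos}_X(c)-f_i(c)|.$$

By Lemma 1(a), the total distance is always at most $2\cdot\frac52\cdot2k=10k$.

Finally, a radius matters only through its comparisons with $m$ numbers, so it has at most $m+1$ relevant outcomes. After any radii are fixed, each swap probability can be computed by one pass over the tree. The method of conditional expectations therefore makes the algorithm deterministic. ∎

## 4 DAG Vertex Deletion

Call a vertex set $W$ of a DAG *$s$-shallow* if there is a map $u\colon W\to[s]$ that strictly increases along every arc inside $W$. Equivalently, every path inside $W$ has at most $s$ vertices. In this section we show that large shallow sets are hard to find. We first build a pseudometric space from Label Cover.

Let $1/\theta\ge2$ be an integer, let $T=8\theta^{-5}$, and take a Label Cover instance with $\sigma=\theta^4/16$.

**Questions.** A *configuration* $Q$ consists of an edge $e_{ij}$ for every $1\le i<j\le T$. A random configuration has independent uniform edges. Block $i$ receives the left endpoint of $e_{ij}$, and block $j$ receives the right endpoint. The *question* $q_i$ lists the $T-1$ vertices received by block $i$.

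An *answer* $a\in\Lambda=\Sigma^{T-1}$ labels these vertices. Answers of blocks $i$ and $j$ *agree* if their labels for $e_{ij}$ satisfy its relation. Let $\Omega_Q\subseteq\Lambda^T$ be the set of pairwise agreeing tuples. It is nonempty.

Let $\mathcal P$ be the polytope of families $\mu=(\mu_{i,q})$ of distributions on $\Lambda$ with the following property. For every $Q$, some distribution on $\Omega_Q$ has the marginals $\mu_{1,q_1},\dots,\mu_{T,q_T}$. A labeling of value $1$ gives a member of $\mathcal P$ consisting of point masses.

**Vectors.** We need unit vectors $v_a\in\mathbb R^J$, for $a\in\Lambda$, with $|v_a\cdot v_{a'}|\le\theta/4$ whenever $a\ne a'$. Put $\ell=\lceil T\log_2|\Sigma|\rceil$ and choose a prime $p$ between $4\ell/\theta$ and $8\ell/\theta$. Encode the answers as distinct polynomials of degree less than $\ell$ over $\mathbb F_p$. The normalized indicator vectors of their graphs have the required property, with $J=p^2$.

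**Points.** For $b\in\{0,1\}^T$ and $\gamma\in(\mathbb C^J)^T$, the *point* $x(Q,b,\gamma)$ is the list of triples $(i,q_i,\gamma_i)$ with $b_i=1$. It records nothing about the other blocks.

Let $\psi(z)=z/\max(1,|z|)$ be the projection of $\mathbb C$ onto the unit disk. It is $1$-Lipschitz and commutes with rotations. For $\mu\in\mathcal P$, define

$$\mu(x)=\frac1{\sqrt T}\sum_{i:\,b_i=1}\ \mathbb E_{a\sim\mu_{i,q_i}}\,\psi(\gamma_i\cdot v_a).$$

Let $d(x,x')$ be the largest absolute value of the real or imaginary part of $\mu(x)-\mu(x')$, over all $\mu\in\mathcal P$. If $\mathcal P$ is empty, put $d=0$. This is a pseudometric. Erasing one block moves a point by at most $T^{-1/2}$. The definition of $\mathcal P$ also gives, for every $\mu\in\mathcal P$,

$$\big|\mu(x(Q,b,\gamma+y))-\mu(x(Q,b,\gamma))\big|\le\frac1{\sqrt T}\max_{a\in\Omega_Q}\sum_i|y_i\cdot v_{a_i}|.\tag{3}$$

A random $\gamma$ has independent coordinates that are uniform in the unit disk. Let $b$ be uniform in $\{0,1\}^T$. Obtain $b'$ from $b$ by setting each coordinate to $0$ independently with probability $\theta$. The variables $Q$, $\gamma$ and $(b,b')$ are independent.

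**Lemma 3.** *If the Label Cover instance has value at most $\sigma$, then every real function $F$ that is $1$-Lipschitz for $d$ satisfies*

$$\mathbb E_{Q,b'}\operatorname{Var}_\gamma F(x(Q,b',\gamma))\le4\theta.$$

*Proof.* Put $H(Q,b,\gamma)=\mathbb E_{b'\mid b}\,F(x(Q,b',\gamma))$. Each erasure changes $F$ by at most $T^{-1/2}$, so Efron–Stein gives $\operatorname{Var}_{b'\mid b}F\le\theta$. Since $\mathbb E_\gamma H$ does not depend on $\gamma$,

$$\mathbb E\operatorname{Var}_\gamma F\le\mathbb E(F-\mathbb E_\gamma H)^2\le\theta+\mathbb E\operatorname{Var}_\gamma H.$$

It remains to bound the last term by $3\theta$.

There are finitely many pairs $(Q,b)$, and each gives a Lipschitz function of $\gamma$. Hence all the gradients below exist for almost every $\gamma$. Identify $\mathbb C^J$ with $\mathbb R^{2J}$, with real inner product $\langle\cdot,\cdot\rangle$, and put $G_i=\sqrt T\,\nabla_{\gamma_i}H$. By (3), every direction $y$ satisfies

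$$\sum_i\langle G_i,y_i\rangle\le\max_{a\in\Omega_Q}\sum_i|y_i\cdot v_{a_i}|.\tag{4}$$

Let $w_i=\max_{a\in\Lambda}|G_i\cdot v_a|$, and let $\hat a_i$ attain this maximum. Taking $y_i=G_i$ in a single block gives $\|G_i\|^2\le w_i$.

Define $\mathcal L(G_i)=\{a:|G_i\cdot v_a|\ge\theta/2\}$. Apply (4) in a single block to the sum of the vectors $v_a$ in this list, each multiplied by the phase of $G_i\cdot v_a$. We get $|\mathcal L|\theta/2\le1+|\mathcal L|\theta/4$. Thus every list has at most $4/\theta$ answers.

Let $G_i^j$ be $G_i$ evaluated with $b_j$ set to $0$.

**Claim 4.** *For fixed $Q$, $\gamma$ and $i$, we have $\sum_j\mathbb E_b\|G_i-G_i^j\|^2\le1/\theta$.*

*Proof.* Write $G_i(b)=\mathbb E[\varphi(b')\mid b]$, where $\varphi=\sqrt T\,\nabla_{\gamma_i}F$. By (3), $\|\varphi\|\le1$.

Let $\chi_j$ be $b'_j$ normalized to mean $0$ and variance $1$, and expand $\varphi=\sum_S\hat\varphi(S)\prod_{j\in S}\chi_j$. Then $\sum_S\|\hat\varphi(S)\|^2\le1$. We have $\mathbb E[\chi_j\mid b]=\rho(2b_j-1)$, where $\rho^2=(1-\theta)/(1+\theta)\le e^{-\theta}$. So the sum in the claim equals

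$$2\sum_S|S|\,\rho^{2|S|}\|\hat\varphi(S)\|^2\le2\max_{t\ge0}te^{-\theta t}\le1/\theta.\qquad∎$$

Let $I=\{i:w_i\ge\theta\}$. Let $Y$ count the pairs $i<j$ in $I$ for which $\hat a_i$ and $\hat a_j$ agree. We next bound $\mathbb EY$.

Fix $i<j$, $b$, $\gamma$, and all edges except $e_{ij}$. Block $j$ is absent in $G_i^j$, so $\mathcal L(G_i^j)$ depends only on the left endpoint of $e_{ij}$. Likewise, $\mathcal L(G_j^i)$ depends only on the right endpoint. Label each vertex of the Label Cover instance according to a uniformly random answer in its list, or arbitrarily if the list is empty. This labeling has expected value at most $\sigma$. Therefore the two lists contain agreeing answers with probability at most $(4/\theta)^2\sigma=\theta^2$ over $e_{ij}$.

If $i\in I$ and $\|G_i-G_i^j\|\le\theta/2$, then $\hat a_i\in\mathcal L(G_i^j)$. By Claim 4 and Markov's inequality, the expected number of ordered pairs with $\|G_i-G_i^j\|>\theta/2$ is at most $4T/\theta^3$. Hence

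$$\mathbb EY\le\binom T2\theta^2+\frac{4T}{\theta^3}\le\theta^2T^2.$$

Now apply (4) with $y_i$ equal to $v_{\hat a_i}$ times the phase of $G_i\cdot v_{\hat a_i}$ for $i\in I$, and with $y_i=0$ otherwise. For $a\in\Omega_Q$, any two indices of $I$ with $a_i=\hat a_i$ form a pair counted by $Y$. There are thus at most $1+\sqrt{2Y}$ such indices, and

$$\sum_{i\in I}w_i\le1+\sqrt{2Y}+\theta T/4.$$

By the Poincaré inequality,

$$\mathbb E\operatorname{Var}_\gamma H\le\frac1T\,\mathbb E\sum_i\|G_i\|^2\le\frac1T\,\mathbb E\sum_iw_i\le\theta+\frac1T+\sqrt2\,\theta+\frac\theta4\le3\theta.\qquad∎$$

**Theorem 5.** *There is an absolute constant $C$ with the following property. Given $s\ge10$ and a 3-CNF formula of size $N$, one can construct a DAG $D=(V,E)$ in time $N^{s^{O(1)}}$ such that:*

*(a) if the formula is satisfiable, some $(s-1)$-shallow set has at least $(1-C/s)|V|$ vertices;*

*(b) otherwise, every $s$-shallow set has fewer than $|V|/2$ vertices.*

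*Proof.* Use the space above with $\theta=2^{-21}s^{-8}$. Put $\eta=1/(8s^2)$, and let $\zeta$ be the unit complex number with argument $4\pi/s$. We write $\zeta x$ for the point obtained from $x$ by multiplying $\gamma$ by $\zeta$.

Using annuli and sectors, divide the disk into $s^{O(1)}$ cells of equal area and diameter at most $\eta/\sqrt{TJ}$. Choose a representative in each cell. By (3), rounding all coordinates of $\gamma$ to their representatives changes $\mu(x)$ and $\mu(\zeta x)$ by at most $\eta$.

The *cloud* of $(Q,b')$ has one element $x(Q,b',\gamma)$ for each tuple $\gamma$ of representatives. Let $V_0$ be a disjoint union of clouds, each repeated in proportion to the probability of $(Q,b')$. At most $(2/\theta)^T$ copies of each are needed. A uniform element of $V_0$ is then a rounded random point.

Put $V=V_0\times[16s]$. Arcs go only from $(x,\ell)$ to $(x',\ell')$ with $\ell<\ell'$, so $D$ is a DAG. We compute $d(\zeta x,x')$ to within $\eta/2$ by linear programming, and include the arc if the result is at most $3.5\eta$. Thus the arc is present if the distance is at most $3\eta$, and absent if it exceeds $4\eta$. The graph and the linear programs have size $N^{s^{O(1)}}$.

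(a) Let $\mu$ come from a labeling of value $1$, and take arguments in $[0,2\pi)$. Delete $(x,\ell)$ if $|\mu(x)|\le1/s$ or $\arg\mu(x)\ge2\pi-8\pi/s$.

Along an arc between remaining vertices, $|\mu(x')-\zeta\mu(x)|\le8\eta=1/s^2$. The argument therefore increases by an amount between $3\pi/s$ and $5\pi/s$, without passing $2\pi$. So a remaining path has at most $2s/3+1\le s-1$ vertices.

To count deletions, let $z=\mu(x)$ for a random point $x$ before rounding. The rounded point is deleted only if $|z|\le2/s$ or $z$ lies in a fixed sector of angle $10\pi/s$. The distribution of $z$ is invariant under rotation, so the sector contributes probability at most $5/s$.

For a unit vector $v$, we have $\mathbb E|\gamma_i\cdot v|^2=1/2$ and $\mathbb E|\gamma_i\cdot v|^4\le1/2$. Since $\min(1,t)\ge t-t^2/4$, this gives $\mathbb E|\psi(\gamma_i\cdot v)|^2\ge3/8$. Given $Q$, the variable $\sqrt T\operatorname{Re}z$ is therefore a sum of $T$ independent centered terms, each bounded by $1$ and of variance at least $3/64$. By Berry–Esseen, $\Pr[|z|\le2/s]=O(1/s+T^{-1/2})=O(1/s)$.

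(b) Suppose that $W$ is $s$-shallow with map $u$, and that $|W|\ge|V|/2$. Let $A_{\ell,j}=\{x:(x,\ell)\in W,\ u(x,\ell)=j\}$. For each nonempty such set, let $F_{\ell,j}$ be the distance to it. These are at most $16s^2$ functions, all $1$-Lipschitz.

For at least a quarter of the clouds, $W$ has density at least $1/4$ over the $16s$ layers of the cloud. Fix such a cloud. In at least $2s$ layers, $W$ has density at least $1/8$. Each of these layers has a label of density at least $1/(8s)$. So there are $\ell<\ell'$ and $j$ such that both $A_{\ell,j}$ and $A_{\ell',j}$ have density at least $1/(8s)$ in the cloud.

If a point $x$ rounds into $A_{\ell',j}$, then $F_{\ell',j}(x)\le\eta$. If it rounds into $A_{\ell,j}$, then $F_{\ell',j}(\zeta x)>2\eta$, because no arc joins two vertices of label $j$. Since $\zeta\gamma$ has the same distribution as $\gamma$, the variance of $F_{\ell',j}$ over $\gamma$ is at least $\eta^2/(8s)^2$ for this cloud. Averaging over the clouds gives

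$$\sum_{\ell,j}\mathbb E\operatorname{Var}_\gamma F_{\ell,j}\ge\frac{\eta^2}{256s^2}=2^{-14}s^{-6}.$$

Lemma 3 bounds the same sum by $64s^2\theta=2^{-15}s^{-6}$, a contradiction. ∎

## 5 Ordered Cut

An instance of *Ordered Cut* is a DAG in which each vertex $v$ has a nonempty integer interval $[\mathrm{lo}(v),\mathrm{hi}(v)]\subseteq[0,K]$. A *placement* chooses an integer $f(v)$ in each interval. Its cost is the number, or total weight, of the *violated* arcs, meaning the arcs $(v,w)$ with $f(v)>f(w)$.

Shallow sets involve strict inequalities, whereas placements allow ties. To bridge the two, we encode label $j$ as the rule that picks the $j$th entry of a tuple. We then show that every monotone rule behaves like one of these.

Let $\mathcal A$ be the set of nondecreasing $s$-tuples over $\{0,\dots,K\}$, ordered coordinatewise. A *selector* is a monotone integer-valued map $g$ on $\mathcal A$ with $a_1\le g(a)\le a_s$. For an increasing sequence $c=(c_0,\dots,c_s)$, put $c^-=(c_0,\dots,c_{s-1})$ and $c^+=(c_1,\dots,c_s)$.

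**Lemma 6.** *For every $s\ge10$ there are an integer $K=2^{2^{O(s)}}$, a distribution on increasing sequences $c$ in $\{0,\dots,K\}$, and nondecreasing maps $\mathrm{rk}_c\colon\{0,\dots,K\}\to\{0,\dots,s\}$ with $\mathrm{rk}_c(c_1)\ge1$, such that every selector $g$ satisfies*

$$\Pr_c\big[\mathrm{rk}_c(g(c^-))<\mathrm{rk}_c(g(c^+))\big]\ge9/10.$$

*The probabilities have a common denominator $2^{2^{O(s)}}$ and can be computed in time $2^{2^{O(s)}}$.*

*Proof.* Put
$$\lambda=600s^2,\quad M=4\lambda,\quad H=200s\cdot100^s,\quad Y=M^H,\quad K=3Y.$$
Let $\Delta_1,\dots,\Delta_s$ be independent geometric variables on $\{1,2,\dots\}$, where $\Delta_j$ has mean $100^j$. Set $h_s=H$, $h_{j-1}=h_j-\Delta_j$, and $y_j=M^{h_j}$. Independently, choose $Z$ uniformly from $\{0,\dots,Y-1\}$. Define

$$c_j=Z+y_j,\qquad\mathrm{rk}_c(z)=\big|\{j\in\{0,\dots,s-1\}:z>Z+2\lambda y_j\}\big|.$$

The distribution in the lemma is that of $c$ conditioned on $h_0\ge0$. Before conditioning, each such outcome has a probability whose denominator divides $100^{sH}Y$. This gives the size bounds. The sequence $c$ determines $Z=c_s-Y$, and $\mathrm{rk}_c(c_1)\ge1$ because $y_1\ge My_0$.

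We work without conditioning and count $h_0<0$ as a failure. By Markov's inequality, this event has probability at most $1/(100s)$.

*Small coordinates have little effect.* For an offset tuple $y$, write $\varphi(y)=g(Z\mathbf 1+y)-Z$. Fix a nondecreasing $y\in\{0,\dots,Y\}^s$ and an integer $1\le t\le Y$. The differences $\varphi(y+t\mathbf 1)-\varphi(y)$ are nonnegative, and their sum over $Z$ telescopes to at most $tK$. Their mean is thus at most $3t$, and

$$\Pr_Z\big[\varphi(y+t\mathbf 1)>\varphi(y)+\lambda t\big]\le3/\lambda.\tag{5}$$

Put $\varphi^\pm=g(c^\pm)-Z$ and $p_j=\varphi(0,\dots,0,y_{j+1},\dots,y_s)$, with $j$ zeros. Note that $p_s=0$. For each $j\in[s]$, apply (5) to this tuple with $t=y_j$ and with $t=y_{j-1}$. By monotonicity, outside an exceptional event we have $h_0\ge0$ and

$$p_j\le\varphi^+\le p_j+\lambda y_j,\qquad\varphi^-\le p_j+\lambda y_{j-1}\qquad(j\in[s]).\tag{6}$$

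The exceptional event has probability at most $1/(100s)+6s/\lambda=1/(50s)$.

*Locating a failure.* For $j\in[s-1]$, define the following events. Both include the condition $h_{j+1}\ge0$, so that $p_j$ is defined.

$$A_j:\ 2\lambda y_j<p_j\le\lambda y_{j+1},\qquad\qquad B_j:\ \lambda y_{j-1}<p_j\le2\lambda y_j.$$

Under (6), $A_j$ implies $2\lambda y_j<\varphi^+\le2\lambda y_{j+1}$. So the events $A_j$ are disjoint outside the exceptional event, and $\sum_j\Pr[A_j]\le1+1/50$.

Suppose that (6) holds and that $\mathrm{rk}_c(g(c^-))\ge\mathrm{rk}_c(g(c^+))=j$. Then $j\ge1$ and $\varphi^->2\lambda y_{j-1}$, so $p_j>\lambda y_{j-1}$. In particular $j<s$, and hence $p_j\le\varphi^+\le2\lambda y_j$. Thus $B_j$ occurs.

*Comparing $B_j$ with $A_j$.* Condition on $Z$ and $h_{j+1},\dots,h_s$, which determine $p_j$. We may assume that $B_j$ is still possible, so $p_j>0$. Let $w$ be the largest integer with $p_j\le2\lambda y_{j+1}M^{-w}$. Then $B_j$ implies

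$$\Delta_{j+1}\le w\le\Delta_{j+1}+\Delta_j.$$

It follows that $w\ge1$ and $p_j\le\lambda y_{j+1}$. So $A_j$ is exactly the event $\Delta_{j+1}>w$.

Put $q=1-100^{-j-1}$ and $q'=1-100^{-j}$. The conditional probability of $A_j$ is $q^w$. Summing over $i=w-\Delta_{j+1}$, that of $B_j$ is at most

$$\sum_{i\ge0}(1-q)\,q^{w-i-1}(q')^{i-1}=\frac{(1-q)\,q^w}{q'(q-q')}=\frac{q^w}{99q'}\le\frac{q^w}{98}.$$

The total failure probability is therefore at most $1/(50s)+1.02/98<1/10$. Conditioning on $h_0\ge0$ can only raise the probability of success. ∎

**Theorem 7.** *There is an absolute constant $\delta_0>0$ with the following property. Given $s\ge10$ and a 3-CNF formula of size $N$, one can construct an unweighted Ordered Cut instance with $K=2^{2^{O(s)}}$, and an integer $B$, in time $N^{s^{O(1)}}2^{2^{O(s)}}$. If the formula is satisfiable, the optimum is at most $B$. Otherwise, it exceeds $\delta_0sB$.*

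*Proof.* Take $D=(V,E)$ from Theorem 5. For $v\in V$ and $a\in\mathcal A$, create vertices $v^{\rm in}_a$ and $v^{\rm out}_a$, both with interval $[a_1,a_s]$. Add the following arcs.

- For each $v$ and each sequence $c$ of Lemma 6, add a *light* arc $v^{\rm in}_{c^+}\to v^{\rm out}_{c^-}$ of weight $\Pr[c]$.
- For each $(v,w)\in E$ and all $a\le a'$, add a *heavy* arc $v^{\rm out}_a\to w^{\rm in}_{a'}$ of weight $|V|$.

The result is a DAG.

In the forward direction, let $W$ be the set from Theorem 5(a), with map $u\colon W\to[s-1]$. For $v\in W$, put $f(v^{\rm in}_a)=a_{u(v)}$ and $f(v^{\rm out}_a)=a_{u(v)+1}$. For $v\notin W$, put $f(v^{\rm in}_a)=a_s$ and $f(v^{\rm out}_a)=a_1$. No heavy arc is violated. For $v\in W$, both ends of the light arc for $c$ receive $c_{u(v)}$. So the cost is at most $|V\setminus W|\le C|V|/s$.

In the reverse direction, let $f$ have cost at most $|V|/4$. It violates no heavy arc. The map
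$$g_v(a)=\max_{a'\le a}f(v^{\rm out}_{a'})$$
is a selector, and $g_v(a)\le f(w^{\rm in}_a)$ whenever $(v,w)\in E$.

Let $W_c$ consist of the vertices $w$ whose light arc for $c$ is not violated and whose selector satisfies the event in Lemma 6. Then $\mathbb E|W_c|\ge(1-\frac14-\frac1{10})|V|$. Fix $c$ with $|W_c|\ge|V|/2$, and put $u(v)=\mathrm{rk}_c(g_v(c^+))\in[s]$. For an arc $(v,w)$ inside $W_c$,

$$g_v(c^+)\le f(w^{\rm in}_{c^+})\le f(w^{\rm out}_{c^-})\le g_w(c^-).$$

Hence $u(v)\le\mathrm{rk}_c(g_w(c^-))<u(w)$. So $W_c$ is $s$-shallow, and the formula is satisfiable by Theorem 5(b).

Finally, scale the weights to integers. Replace an arc of weight $p$ by $p$ paths of length two, whose middle vertices have interval $[0,K]$. This preserves the optimum. Let $B$ be the scaled value of $C|V|/s$, rounded down, and let $\delta_0=1/(4C)$. ∎

## 6 Priced Swap Bribery-Kemeny Score: Hardness

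We now enforce the intervals of Ordered Cut by large blocks of candidates. Leaving an interval will require either a large payment or a large distance from $X$.

**Theorem 8.** *There is an absolute constant $\delta>0$ such that the following hold for every fixed $0<\varepsilon<1$, even for one ranking with prices in $\{0,1\}$.*

*(a) Unless $\mathsf P=\mathsf{NP}$, there is no polynomial-time $(\alpha,m^{1-\varepsilon})$-approximation for any constant $\alpha$.*

*(b) Under (A), there is no polynomial-time $(\delta\log\log m,\,m^{1-\varepsilon})$-approximation.*

*Proof.* Take the DAG $G$ and the integer $B$ from Theorem 7. Let $G$ have $\nu$ vertices. Put $S=\nu+2(K+1)$ and $W=S^{\lceil5/\varepsilon\rceil}$.

The candidates are the vertices of $G$ together with blocks $L_z$ and $U_z$ of $W$ candidates each, for $0\le z\le K$. Thus $m\le SW$. The target ranking is

$$X=(L_0,U_0,L_1,U_1,\dots,L_K,U_K,V(G)).$$

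The single ranking $R$ lists all the blocks $L_z$, then $V(G)$ in topological order, and then all the blocks $U_z$. A pair has price $1$ if it is an arc of $G$, or if it consists of a vertex $v$ and a member of $L_{\mathrm{lo}(v)}\cup U_{\mathrm{hi}(v)}$. All other pairs are free. Set $\mathtt{bgt}=B$ and $k=\nu m$.

In the forward direction, let $f$ be a placement of cost at most $B$. Arrange the block candidates as in $X$. Put the vertices with $f(v)=z$ between $L_z$ and $U_z$, in topological order. The only paid swaps are the violated arcs. Every disagreement with $X$ involves a vertex of $G$, so the distance is at most $k$.

In the reverse direction, suppose that the formula is unsatisfiable, and that some ranking $R'$ has cost at most $\delta_0sB$ and distance at most $m^{1-\varepsilon}k$. Its cost is below the Ordered Cut optimum, which is at most $\nu^2<W/2$. Its distance is at most $S^3W^{2-\varepsilon}<W^2/4$.

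By the bound on the cost, each vertex $v$ follows more than half of $L_{\mathrm{lo}(v)}$ and precedes more than half of $U_{\mathrm{hi}(v)}$ in $R'$. Define

$$f(v)=\max\{z:v\text{ follows more than half of }L_z\text{ in }R'\}.$$

Then $f(v)\ge\mathrm{lo}(v)$. If $f(v)>\mathrm{hi}(v)$, more than half of $L_{f(v)}$ precedes more than half of $U_{\mathrm{hi}(v)}$. That gives over $W^2/4$ disagreements with $X$, which is impossible. So $f$ is a placement. It is nondecreasing along $R'$, so every violated arc was paid for. This contradicts Theorem 7.

Thus a $(\delta_0s,m^{1-\varepsilon})$-approximation decides satisfiability. For (a), take $s$ to be a large constant. For (b), take $s=\lfloor\delta_1\log\log N\rfloor$, with $\delta_1>0$ small enough that the factors $2^{2^{O(s)}}$ are at most $N$. The reduction then takes time $N^{(\log\log N)^{O(1)}}$. For large $N$ we have $\log\log m\le2\log\log N$, so $\delta=\delta_0\delta_1/4$ suffices. ∎

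## 7 Linear Cut and Feedback Arc Set

In *Linear Cut*, we are given a digraph with nonnegative arc weights and terminals $t_1,\dots,t_r$. We must delete arcs of minimum total weight so that no $t_i$ reaches a $t_j$ with $j<i$.

Equivalently, we choose a real function $f$ on the vertices with $f(t_j)=j$ and pay for the violated arcs. Deleting those arcs clearly gives a feasible cut. Conversely, given a feasible cut, let $f(v)$ be the largest index of a terminal that still reaches $v$, or $1$ if there is none.

**Theorem 9.** *Linear Cut has a deterministic polynomial-time $O(\log\log r)$-approximation. For an absolute constant $\delta>0$ and every sufficiently large fixed $r$, it is NP-hard to approximate within $\delta\log\log r$.*

*Proof.* Use nondecreasing functions $F_v\colon[r-1]\to[0,1]$ with $F_{t_j}(z)=\mathbf 1[j\le z]$. Minimize the weighted sum of variables $e(v,w)\ge0$, subject to $e(v,w)\ge F_w(z)-F_v(z)$ for all arcs $(v,w)$ and all $z$. This linear program is a relaxation. The rounding of Section 3, on a tree with $r$ leaves, sends $t_j$ to leaf $j$. Lemma 1(b) gives the ratio, and we derandomize as before.

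For hardness, apply Theorem 7 with the largest $s$ for which $K<r$. Then $s=\Omega(\log\log r)$. Add $r$ terminals, numbered from $0$, and arcs $t_{\mathrm{lo}(v)}\to v\to t_{\mathrm{hi}(v)}$ whose weights exceed the number of original arcs. The Linear Cut optimum equals the Ordered Cut optimum. ∎

In *Weighted Feedback Arc Set*, we order the vertices of a digraph so as to minimize the weight of the backward arcs.

**Corollary 10.** *Under (A), for an absolute constant $\delta>0$, Weighted Feedback Arc Set on $\nu$ vertices has no polynomial-time $(\delta\log\log\nu)$-approximation.*

*Proof.* Add single vertices $L_z$ and $U_z$, for $0\le z\le K$, to the DAG of Theorem 7. Add arcs $L_{\mathrm{lo}(v)}\to v\to U_{\mathrm{hi}(v)}$, and arcs $U_z\to L_{z'}$ for $z<z'$. Give each new arc a weight exceeding the number of original arcs.

A placement gives an ordering of the same cost, as in Theorem 8. Conversely, an optimal ordering has no new arc pointing backward. So $f(v)=\max\{z:L_z\text{ precedes }v\}$ is a placement of no greater cost. Choose $s$ as in Theorem 8(b). ∎

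## 8 Conclusion

Swap bribery for Kemeny Score is easy with one price per ranking, but its complexity changes once some pairs are free and others are not. Under (A), the necessary increase in the budget is $\Theta(\log\log m)$ for every distance factor from $10$ to $m^{1-\varepsilon}$.

Two questions remain. The first is whether (A) can be replaced by $\mathsf P\ne\mathsf{NP}$. The obstacle in our proof is that a configuration contains a growing number of independent Label Cover edges. The second is whether the distance factor $10$ can be lowered to $2+\varepsilon$, close to the factor known for budget zero, while keeping the budget factor $O(\log\log m)$.
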